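\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\COL}{\mathit{COL}}
\newcommand{\SUM}{\mathit{SUM}}
\newcommand{\st}{\mathit{st}}
\newcommand{\swait}{\mathsf{wait}}
\newcommand{\send}{\mathsf{end}}
\newcommand{\sdone}{\mathsf{done}}
\newcommand{\Report}{\mathrm{Report}}
\def\KK{\mathcal{K}}
\def\RR{\mathbb{R}}

\begin{document}

\title{Extension Complexity of Coloring with Many Colors\\
on Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kolman and Kouteck\'y gave an extended formulation of size roughly $q^\tau n$
for the convex hull of the proper $q$-colorings, written with one coordinate
per vertex, of an $n$-vertex graph of treewidth $\tau$. We determine the
worst-case extension complexity of this polytope up to a factor
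$2^{\Oh(\tau)}$, for all $q,\tau\geq 2$ and all $n$ above a fixed polynomial
in $\tau$. For large $n$, the base $q$ is optimal up to a constant factor
exactly when $q=\Oh(\tau^2\log\tau)$. Beyond this point the base grows more
slowly, and it levels off at $\Theta(\tau^4\log^2\tau)$. For weighted sum
coloring it follows that the optimal dependence on the treewidth is
$\tau^{(4+o(1))\tau}$ for formulations of size linear in $n$, but
$\tau^{(2+o(1))\tau}$ if a factor $n^{1+\varepsilon}$ is allowed, for any fixed
$\varepsilon>0$.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) with $n$ variables, domains of size at
most $D$ and treewidth $\tau$ can be solved by dynamic programming. Kolman and
Kouteck\'y~\cite{KK:15} showed that the convex hull of its solutions has an
extended formulation of the corresponding size $\Oh(D^\tau n)$.\footnote{A bag
has up to $\tau+1$ vertices, so for unbounded $D$ the bound should be read as
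$\Oh(D^{\tau+1}n)$. We use it in this form.} They applied the theorem to a list
of graph problems and asked how far the resulting bounds can be improved.

The first problem on their list is \textsc{Coloring}. Its polytope has one
coordinate per vertex, which holds the color of the vertex. Thus the dimension
does not grow with the number $q$ of colors, while the bound does. For deciding
colorability, more than $\tau+1$ colors are never useful, but for optimizing
over the polytope they are: when $q$ is large, this includes computing the
weighted chromatic sum. In this paper we find the right base of the exponential,
up to a constant factor, for every number of colors. This takes both a new
formulation and a matching lower bound.

\subsection{Notation and Terminology}

Logarithms are binary, $[k]=\{1,\dots,k\}$, and implicit constants are absolute
unless stated otherwise. The {\em extension complexity} $\xc(P)$ of a polyhedron
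$P$ is the least number of inequalities in a linear system whose solution set
has $P$ as an affine image; equations are free and $\xc(\emptyset)=0$. It does
not increase when we pass to a face or a projection, and for pointed $P$ it is
at least $\dim P$. For treewidth and nice tree decompositions see
Kloks~\cite{Kloks:94}.

Our CSP instances have only hard constraints. The {\em treewidth} of an instance
$Q$ is that of the graph joining every two variables that share a constraint.
As in~\cite{KK:15}, $CSP'(Q)$ is the convex hull of the feasible assignments.
For \textsc{Coloring} of a graph $G=(V,E)$ this polytope is
$$\COL_q(G)=\conv\{z\in[q]^V \mid z_u\neq z_v \mbox{ for all } uv\in E\}\ .$$
We denote by $F(q,\tau,n)$ the maximum of $\xc(\COL_q(G))$ over all $n$-vertex
graphs of treewidth at most $\tau$. Allowing all positive integers as colors
gives the {\em sum coloring polyhedron} $\SUM(G)$.

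\subsection{Related Work}

\paragraph{Lower bounds in terms of treewidth.}
For fixed $q\geq 3$, Lokshtanov et al.~\cite{LMS:18} proved that the base $q$ in
the running time for \textsc{Coloring} is optimal under the Strong ETH.
Unconditional bounds $2^{\Omega(\tau)}$ on extension complexity were given by
Faenza et al.~\cite{FMP:22} for general 0/1 problems, with a factor linear in
$n$, and by Aboulker et al.~\cite{AFHMS:19} for correlation polytopes in proper
minor-closed classes. For independent set such a bound follows from the recent
work of Pelleriti and Pokutta~\cite{PP:26}. Kluk and Nederlof~\cite{KN:25} proved
that tropical circuits need size $\Omega(2^\tau)$ for independent set and
$2^{\Omega(\tau\log\log\tau)}$ for the traveling salesperson problem. None of
these results deals with a growing number of colors. Our lower bound rests on a
lemma of Kaibel and Weltge~\cite{KW:15}; what is new is the construction to which
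we apply it.

\paragraph{Coloring with many colors.}
Bergman and Hooker~\cite{BH:14} studied valid inequalities for colorings written
with one coordinate per vertex. For the chromatic sum see Kubicka and
Schwenk~\cite{KS:89}. First-fit uses $\Oh(\tau\log n)$ colors on a graph of
treewidth $\tau$ (Irani~\cite{Irani:94}), and Jansen~\cite{Jansen:97} used a
logarithmic bound on the number of colors to solve sum coloring on such graphs.
Together with~\cite{KK:15}, this idea yields formulations of size
$\Oh(\tau\log n)^{\tau+1}n$. We are not aware of an earlier bound that is linear
in $n$ and independent of~$q$.

\paragraph{Other related results.}
We use several known devices. The partition of a sparse graph into levels is that
of Barenboim and Elkin~\cite{BE:10}. Dynamic programs are turned into linear ones
as by Martin et al.~\cite{MRC:90}. Treating heavy and light states differently is
in the spirit of Alon et al.~\cite{AYZ:97}. Paths with lists serve as constraints
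in~\cite{LMS:18}, and binomial trees with vertices replaced by cliques are a known
way to force large first-fit colors (see, e.g.,~\cite{KOY:26}).

\subsection{New Results}

Given $q$, $\tau$ and $n$, we put
$$\kappa=\tau^2\log\tau,\qquad p=\min\{q,\ \tau\log n\},\qquad
\beta=\begin{cases}
p & \mbox{if } p\leq\kappa,\\
\kappa^{2\alpha/(\alpha+1)} & \mbox{if } p=\kappa^\alpha,\ \alpha>1.
\end{cases}$$

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $q\geq2$, $\tau\geq 2$ and
$n\geq\tau^C$,
$$(\beta/C)^\tau\, n\ \leq\ F(q,\tau,n)\ \leq\ (C\beta)^\tau\, n\ .$$
The upper bound holds for all $n\geq 2$.
\end{theorem}

We always have $\beta\leq\min\{p,\kappa^2\}$, and $\beta\leq\sqrt{p\kappa}$ when
$p>\kappa$. So for large $n$ the base $q$ of~\cite{KK:15} is optimal up to a
constant factor if and only if $q=\Oh(\kappa)$. For example, $\tau^2$ colors
give the base $\Theta(\tau^2)$, while $\tau^6$ colors give $\tau^{3+o(1)}$. Because
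of the constant $C$, the lower bound has no content for small $q$.

\begin{corollary}\label{cor:sum}
For $\tau\geq2$ and $\varepsilon\geq0$, let $f_\varepsilon(\tau)$ be the least
number such that $\xc(\SUM(G))\leq f_\varepsilon(\tau)\,|V|^{1+\varepsilon}$ for
every graph $G=(V,E)$ of treewidth at most $\tau$. Then
$$f_0(\tau)^{1/\tau}=\Theta(\tau^4\log^2\tau),\qquad\mbox{whereas}\qquad
f_\varepsilon(\tau)^{1/\tau}=\Theta(\tau^2)$$
for every fixed $\varepsilon>0$, with constants depending on $\varepsilon$.
\end{corollary}

The formula for $\beta$ has the following informal explanation. Vertices that
need more than $\Oh(\kappa)$ different colors are rare. Hence they stay in the
bags along long stretches of a tree decomposition, and a rare color on such a
vertex conflicts with nothing inside the stretch. Suppose that $h$ vertices of a
bag have rare colors. We can carry these colors through the stretch, at the cost
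$p^h\kappa^{\tau-h}$ per node. Or we can ignore them and tabulate the stretch for
all colorings of its two ends, at the cost $\kappa^{2(\tau-h)}$ per node. For the
worst $h$ both costs are about $\beta^\tau$. The lower bound says that no linear
program does substantially better than the cheaper of the two options.

\section{Coloring Polytope: Upper Bound}\label{sec:upper}

In this section $G=(V,E)$ is a $q$-colorable graph with $n\geq 2$ vertices and
treewidth at most $\tau$, where $\tau\geq2$.

\subsection{Relevant Colors}

Let $V_1=V$, and let $V_{i+1}$ consist of the vertices of $V_i$ with at least
$4\tau$ neighbors in $V_i$. As $G[V_i]$ has at most $\tau|V_i|$ edges, we get
$|V_i|\leq 2^{1-i}n$. The {\em level} $\ell(v)$ of a vertex is the largest $i$
with $v\in V_i$, so $\ell(v)\leq 1+\log n$. The {\em depth} of a color $c\in[q]$
is $\min\{c,q+1-c\}$. Let $\Lambda_i$ be the set of colors of depth at most
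$4\tau i$, and let $D_v=\Lambda_{\ell(v)}$. Then $|\Lambda_i|\leq 8\tau i$ and
$|D_v|\leq 16p$.

\begin{lemma}\label{lem:colors}
Let $z$ be an extreme point of $\COL_q(G)$ and $v\in V$. Every depth smaller than
that of $z_v$ occurs on a neighbor of $v$, and $z_v\in D_v$.
\end{lemma}

\begin{proof}
As $z$ is extreme, $v$ cannot be properly recolored both to a smaller and to a
larger color. So the neighbors of $v$ carry all colors below $z_v$ or all colors
above $z_v$, which gives the first claim. For the second we use induction on
$\ell=\ell(v)$. The neighbors of smaller level have colors of depth at most
$4\tau(\ell-1)$, and there are fewer than $4\tau$ other neighbors. Hence one of
the depths $4\tau(\ell-1)+1,\dots,4\tau\ell$ occurs on no neighbor, and the depth
of $z_v$ is at most $4\tau\ell$.
\qed
\end{proof}

We may thus restrict each vertex $v$ to the domain $D_v$. If $p\leq\kappa$, the
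formulation of~\cite{KK:15} then has size
$\Oh((16p)^{\tau+1}n)\leq 2^{\Oh(\tau)}\beta^\tau n$, and we are done. For the rest
of the section let $p=\kappa^\alpha$ with $\alpha>1$, and put
$$h=\lceil\tau/(\alpha+1)\rceil,\qquad i_0=\lceil128\,\tau\log\tau\rceil\ .$$
Then $8\tau i_0=\Oh(\kappa)$, and
\begin{align}
p^{h-1}\leq\beta^{\tau/2},\qquad \kappa^{\tau-h}\leq\beta^{\tau/2},\qquad
(9\tau i)^{3(\tau+1)}\leq2^{i/2}\quad\mbox{for } i\geq i_0\ .\label{eq:numbers}
\end{align}
The last inequality follows from $i\geq9\tau\log(9\tau i)$. This holds at
$i=128\,\tau\log\tau$, where $\log(9\tau i)\leq14\log\tau$, and so for all
larger~$i$.

A {\em configuration} of $W\subseteq V$ is an element $K$ of
$\KK(W)=\prod_{v\in W}D_v$; it need not be a proper coloring. Two configurations
are {\em compatible} if they agree on their common vertices. A vertex $v$ is
{\em $i$-high} in $K$ if $K(v)\notin\Lambda_i$, which is possible only if
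$\ell(v)>i$. Two configurations of $W$ are {\em $i$-equivalent} if they have the
same $i$-high vertices and agree on all other vertices. The {\em rank} of $K$ is
the least $i\geq i_0$ such that $K$ has fewer than $h$ vertices that are $i$-high.

\subsection{Extended Formulation}

We describe the formulation as a {\em circuit} in the variables $w\in\RR^V$. Its
inputs are $0$, $+\infty$ and multiples $c\,w_v$ of the variables, and each gate
takes the minimum or the sum of two earlier nodes.

\begin{lemma}[cf.~\cite{MRC:90}]\label{lem:circuit}
A circuit with $s$ nodes and a finite output computes the function
$w\mapsto\min_{x\in P}w\cdot x$ for a polytope $P$ with $\xc(P)\leq2s$.
\end{lemma}

\begin{proof}
First eliminate the nodes that are identically $+\infty$. Introduce a variable
$y_e\geq0$ for every wire $e$ from a gate to one of its arguments. For a node $g$,
let $t_g$ be the sum of $y_e$ over the wires leading to $g$, plus $1$ if $g$ is the
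output. We require that each of the two wires from a sum gate $g$ carries $t_g$,
and that the two wires from a minimum gate $g$ carry $t_g$ together. Let $P$ be the
image of this polytope under $x_v=\sum c\,t_g$, where the sum is over the inputs
$g$ of the form $c\,w_v$.

Fix $w$, and let $\mathrm{val}(g)$ be the value of $g$. Every gate satisfies
$t_g\mathrm{val}(g)\leq\sum_{e=(g,g')}y_e\mathrm{val}(g')$. Summing over all gates
and cancelling shows that the value of the output is at most $w\cdot x$. Equality
holds when every minimum gate sends everything to its cheaper argument.
\qed
\end{proof}

So it suffices to compute $\min\{w\cdot z\mid z\in\COL_q(G)\}$, for all $w$, by a
small circuit.

\paragraph{Tables.}
Fix a nice tree decomposition $T$ of width at most $\tau$ with $\Oh(\tau n)$ nodes
whose root and leaves have empty bags. For a node $t$, let $B(t)$ be its bag and
$U(t)$ the set of vertices forgotten at $t$ or below. For $K\in\KK(B(t))$, let
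$\mu_t(K)$ be the minimum of $\sum_{v\in U(t)}w_vz_v$ over those $z\in\KK(U(t))$
for which, under $z$ and $K$, no edge with an end in $U(t)$ is monochromatic. By
Lemma~\ref{lem:colors}, the function we want is the value of $\mu$ at the root.

Let $\lambda(t)=\max(\{i_0\}\cup\{\ell(v)+1\mid v\in U(t)\})$. Only colors from
$\Lambda_{\lambda(t)-1}$ appear on $U(t)$, so $\mu_t(K)$ depends only on the
$(\lambda(t)-1)$-equivalence class of $K$. Every class contains a configuration
with no $\lambda(t)$-high vertex, and this configuration has rank at most
$\lambda(t)$. The values $\mu_t(K)$ for $K$ of rank at most $\lambda(t)$ form the
{\em table} of $t$. Thus every value of $\mu_t$ appears in the table.

\paragraph{Paths.}
At every join node, call the child with smaller $\lambda$ the {\em side child}
(ties are broken arbitrarily), and cut the edge leading to it. This splits $T$
into paths, each ending in a leaf. We compute the tables of their top nodes in a
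bottom-up order.

Consider one path $t_0,\dots,t_N$, listed from the top. Write $B_j=B(t_j)$,
$\mu_j=\mu_{t_j}$ and $\lambda=\lambda(t_0)$. Then $\mu_N=0$, and for each
{\em step} $j\in[N]$,
\begin{align}
\mu_{j-1}(K)=\min_{K'}\ \bigl(\omega_j(K,K')+\mu_j(K')\bigr)\ ,\label{eq:step}
\end{align}
where $K'\in\KK(B_j)$ is compatible with $K$. The cost $\omega_j$, and the
{\em level} $\rho_j$ of the step, are as follows.
\begin{itemize}
\item If $t_{j-1}$ is a join node with side child $t$, then
$\omega_j=\mu_t(K)$ and $\rho_j=\lambda(t)$.
\item If $t_{j-1}$ introduces $v$, then $\omega_j=0$ and
$\rho_j=\max\{i_0,\min\{\ell(v),\lambda\}\}$.
\item If $t_{j-1}$ forgets $v$, then $\omega_j=+\infty$ if $K$ gives the color
$K'(v)$ to a neighbor of $v$, and $\omega_j=K'(v)\,w_v$ otherwise. Here
$\rho_j=\max\{i_0,\ell(v)\}$.
\end{itemize}
In all cases $i_0\leq\rho_j\leq\lambda$. We also put $\rho_0=\rho_{N+1}=\lambda$.

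\paragraph{Shortcuts.}
For $i_0\leq i<\lambda$, an {\em $i$-stretch} is a maximal sequence
$j+1,\dots,j'$ of consecutive steps of level at most $i$. The definitions give it
two properties:
\begin{itemize}
\item[(a)] the bags $B_j,\dots,B_{j'}$ contain the same vertices of level greater
than $i$;
\item[(b)] the cost of each of its steps depends only on the $i$-equivalence
classes of the two arguments.
\end{itemize}
For $j\leq l$ and compatible $K\in\KK(B_j)$, $K'\in\KK(B_l)$, let $M_{j,l}(K,K')$
be the minimum of $\omega_{j+1}+\dots+\omega_l$ over the sequences of pairwise
compatible configurations of $B_j,\dots,B_l$ that start with $K$ and end with
$K'$. For $j\leq l\leq l'$ we have
\begin{align}
M_{j,l'}(K,K'')&=\min_{K'}\ \bigl(M_{j,l}(K,K')+M_{l,l'}(K',K'')\bigr)\ ,
\label{eq:product}\\
\mu_j(K)&=\min_{K'}\ \bigl(M_{j,l}(K,K')+\mu_l(K')\bigr)\ ,\label{eq:jump}
\end{align}
with the minima over compatible $K'\in\KK(B_l)$.

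Inside an $i$-stretch, by (a), all configurations of such a sequence have the same
$i$-high vertices with the same colors. By (b), replacing these colors by other
colors outside $\Lambda_i$ does not change the cost. Hence there $M_{j,l}(K,K')$
depends only on the $i$-equivalence classes of $K$ and $K'$, and we use one gate
for each pair of classes. The {\em heavy entries} of the $i$-stretch
$j+1,\dots,j'$ are the values $M_{j,j'}(K,K')$ for which $K$ has at least $h$
vertices that are $i$-high.

\paragraph{The circuit.}
For each path the circuit has two parts.

The first part computes the heavy entries of all $i$-stretches, for
$i=i_0,\dots,\lambda-1$ in turn. We split an $i_0$-stretch into single steps. For
$i>i_0$, we split an $i$-stretch into $(i-1)$-stretches and single steps of level
$i$. In both cases we append these {\em pieces} one at a time
using~(\ref{eq:product}). An $i$-high vertex is also $(i-1)$-high, so only heavy
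entries of the $(i-1)$-stretches are needed.

The second part computes $\mu_j(K)$, for $j=N,\dots,0$, whenever the rank $r$ of
$K$ is at most $\max\{\rho_j,\rho_{j+1}\}$. We call such pairs $(j,K)$
{\em admissible}; for $j=0$ they give the table of $t_0$. Let $(j,K)$ be admissible
and $j<N$.
\begin{itemize}
\item If $r\leq\rho_{j+1}$, we use~(\ref{eq:step}) for the step $j+1$. A vertex of
$B_{j+1}\setminus B_j$ has level at most $\rho_{j+1}$. So every $K'$ in the minimum
has rank at most $\rho_{j+1}$, and $(j+1,K')$ is admissible. There are at most
$8\tau\rho_{j+1}$ terms.
\item Otherwise $\rho_{j+1}<r\leq\rho_j$, so the step $j+1$ starts an
$(r-1)$-stretch $j+1,\dots,j'$. We use~(\ref{eq:jump}) with $l=j'$. By the
definition of rank, the entries of $M_{j,j'}$ that occur are heavy. By (a), every
$K'$ in the minimum has the same $(r-1)$-high vertices as $K$, with the same colors.
Its rank is therefore $r\leq\rho_{j'+1}$, and $(j',K')$ is admissible. There are at
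most $(8\tau r)^{\tau+1}$ terms.
\end{itemize}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

It remains to count the gates. Let $s_i$ be the number of indices
$j\in\{0,\dots,N+1\}$ with $\rho_j\geq i$, summed over all paths.

\begin{lemma}\label{lem:count}
For every $i>i_0$ we have $s_i=\Oh(\tau2^{-i}n)$.
\end{lemma}

\begin{proof}
Only paths with $\lambda\geq i$ contribute. Going down such a path, $\lambda(t)$
drops from $\lambda$ to $i_0$. By the choice of side children, the first drop is at
a node that forgets a vertex of level $\lambda-1$. Each vertex is forgotten once,
so there are at most $|V_{i-1}|$ such paths. This bounds the contribution of the
indices $0$ and $N+1$. It also bounds the number of join steps of level at least
$i$, since their side children are tops of such paths. At most $|V_i|$ forget steps
have level at least $i$. Finally, a vertex is introduced at most once on a path, and
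then it lies in the top bag of the path or is forgotten on the same path. So at most
$(\tau+1)|V_{i-1}|+|V_i|$ introduce steps have level at least~$i$.
\qed
\end{proof}

In the first part of the circuit, a step of an $i_0$-stretch involves at most
$2^{\tau+1}(8\tau i_0)^{2(\tau+1-h)}$ pairs of classes, each with at most
$8\tau i_0$ terms. In total this gives $2^{\Oh(\tau)}\kappa^{2(\tau-h)}n$ gates. For
$i>i_0$, the $i$-stretches have at most $2s_i$ pieces altogether, because every
$(i-1)$-stretch directly follows an index $j$ with $\rho_j\geq i$. Each piece takes
$\Oh((9\tau i)^{3(\tau+1)})$ gates.

For the second part, note that a bag has at most
$$\sum_{l<h}\binom{\tau+1}{l}(16p)^l(8\tau i)^{\tau+1-l}$$
configurations of rank at most $i$. Since $p>\kappa$, the indices with
$\max\{\rho_j,\rho_{j+1}\}=i_0$ take $2^{\Oh(\tau)}p^{h-1}\kappa^{\tau-h}n$ gates in
total. For $i>i_0$, at most $2s_i$ indices have $\max\{\rho_j,\rho_{j+1}\}=i$, and
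each takes $2^{\Oh(\tau)}p^{h-1}(8\tau i)^{2(\tau+1)}$ gates.

By Lemma~\ref{lem:count}, the size of the circuit is at most
$$2^{\Oh(\tau)}\,n\,\Bigl(\kappa^{2(\tau-h)}+p^{h-1}\kappa^{\tau-h}
+p^{h-1}\sum_{i>i_0}2^{-i}(9\tau i)^{3(\tau+1)}\Bigr)\ ,$$
which is at most $2^{\Oh(\tau)}\beta^\tau n$ by~(\ref{eq:numbers}).
Lemma~\ref{lem:circuit} completes the proof. \qed

\section{Coloring Polytope: Lower Bound}\label{sec:lower}

We first show that faces of coloring polytopes simulate general CSP instances,
where a constraint on domains of size $k$ takes about $4^{k/\tau}$ vertices. Then we
construct hard instances in which constraints on large domains are very rare.

\subsection{From CSP to Coloring}

Consider an instance whose domains have the form $[k_v]$ and in which every
variable occurs in a constraint. The {\em range} of a constraint is the least
$k\geq4$ such that $k_v\leq k$ for all of its variables. The {\em price} of the
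constraint is $\tau k^94^{k/\tau}$, and the price of the instance is the sum of
these prices.

\begin{lemma}\label{lem:simulate}
Let $\tau\geq4$, and let $Q$ be a feasible instance of this kind with treewidth at
most $\tau$ and price at most $n$, whose constraints have arity at most $4$ and range
less than $q$. Then there are an $n$-vertex graph $G$ of treewidth at most $\tau$ and
a strictly positive vector $w$ such that the face of $\COL_q(G)$ minimizing
$w\cdot z$ projects onto $CSP'(Q)$.
\end{lemma}

\begin{proof}
{\em From constraints to lists.}
Let $x,y$ be vertices and $a,b$ colors. Choose $d\in[3]\setminus\{a,b\}$ and
$c\in[3]\setminus\{a,d\}$, and join $x$ to $y$ by a path whose three inner vertices
have the lists $\{a,c\}$, $\{c,d\}$, $\{d,b\}$. If $z_x=a$, the inner vertices are
forced to $(c,d,b)$, which is proper exactly when $z_y\neq b$. If $z_x\neq a$, one of
$(a,c,d)$ and $(a,d,b)$ is proper. So the path forbids $(z_x,z_y)=(a,b)$ and nothing
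else.

Take a vertex with the list $[k_v]$ for each variable $v$. For each constraint on
$x_1,\dots,x_r$ and each tuple $(a_1,\dots,a_r)$ violating it, add a vertex $y$ with
the list $[r]$, and forbid $(z_{x_j},z_y)=(a_j,j)$ for all $j\in[r]$. The list
colorings of the resulting graph $H$ restrict exactly to the feasible assignments of
$Q$. Adding a vertex adjacent to at most four vertices of a bag, and subdividing
edges, keep the treewidth at most $\tau$. A constraint of range $k$ accounts for at
most $4+13k^4\leq14k^4$ vertices of $H$, all with lists inside $[k]$.

{\em Forcing a color.}
Let $b=\lceil\tau/2\rceil$. The graph $\Gamma_j$ consists of a {\em root clique} of
size $b$ and disjoint copies of $\Gamma_1,\dots,\Gamma_{j-1}$, whose root cliques are
completely joined to the new one. It has $b2^{j-1}$ vertices and treewidth at most
$2b-1\leq\tau$. Order it recursively, with the root clique last. By induction,
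first-fit gives the root clique the colors $(j-1)b+1,\dots,jb$. Let $G_c$ be
$\Gamma_{\lceil c/b\rceil}$ without the vertices of color greater than $c$. It has at
most $\tau4^{c/\tau}$ vertices, and its last vertex gets the color~$c$.

{\em From lists to weights.}
Let $x$ be a vertex of $H$ with list $L$, and let $k=\max L<q$. Attach new neighbors
$y_1,\dots,y_k$ to $x$, and join each $y_c$ to the last vertices of fresh copies of
$G_1,\dots,G_{c-1}$. All the connecting edges are bridges, so the treewidth stays at
most $\tau$. A constraint of range $k$ now accounts for at most
$14k^4\cdot3k^2\tau4^{k/\tau}$ vertices, which is less than its price. We obtain $G$
by padding with isolated vertices of weight~$1$.

Give $x$ the weight $1$, and give $y_c$ the weight $k+\frac12-c$ if $c\in L$ and
$k+1$ otherwise. Suppose that all copies of the graphs $G_c$ have their first-fit
colorings. Then $z_{y_c}\geq c$, and $z_{y_c}\geq c+1$ if $z_x=c$. Checking the cases
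$z_x\in L$, $z_x\in[k]\setminus L$ and $z_x>k$, we get
\begin{align}
z_x+\sum_{c=1}^k w_{y_c}(z_{y_c}-c)\ \geq\ k+\tfrac12\ ,\label{eq:list}
\end{align}
with equality only if $z_x\in L$. Conversely, every list coloring of $H$ extends to a
proper $q$-coloring of $G$ with equality for all $x$: use first-fit on the copies,
and put $z_{y_c}=c+1$ if $z_x=c$ and $z_{y_c}=c$ otherwise.

Finally, give the vertices of the copies weights that decrease rapidly along the
first-fit order and far exceed all other weights. A coloring of minimum weight is then
lexicographically minimal on the copies. Since the first-fit coloring of the copies
extends to $G$, it is this lexicographic minimum. Subject to that, a coloring of
minimum weight has equality in~(\ref{eq:list}) for all $x$. So the colorings of
minimum weight restrict exactly to the list colorings of~$H$.
\qed
\end{proof}

\subsection{Hard Instances}

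We use two known facts. First, let $P$ be a polytope of positive dimension, and
consider a matrix whose entries are the values, at points of $P$, of affine functions
nonnegative on $P$. Its positive entries can be covered by $\xc(P)$ submatrices with
only positive entries (Yannakakis~\cite{Yan:91}). Second, if $\mathcal A$ and
$\mathcal B$ are families of subsets of a finite set $U$ with $|A\cap B|\neq1$ for all
$A\in\mathcal A$ and $B\in\mathcal B$, then at most $2^{|U|}$ of the pairs $(A,B)$ are
disjoint (Kaibel and Weltge~\cite[proof of Theorem~1]{KW:15}).

\begin{lemma}\label{lem:cover}
Let $Y=[k_1]\times\dots\times[k_r]$ with all $k_j\geq2$. Let $X$ be a finite set of
points, some of which carry a label $(\sigma,y)\in[\nu]\times Y$, and let every label
occur. Suppose that for all $\sigma,i,j,a,b$, the indicator of the points labeled
$(\sigma,y)$ with $y_i=a$ and $y_j=b$ is an affine function on $X$. Then
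$\xc(\conv X)\geq\nu|Y|/2^r$.
\end{lemma}

\begin{proof}
Let $U=\{(j,a)\mid j\in[r],\,a\in[k_j]\}$ and $B_y=\{(j,y_j)\mid j\in[r]\}$. For
$\sigma\in[\nu]$ and $A\subseteq U$, let $f_{\sigma,A}$ be $(1-|A\cap B_y|)^2$ on the
points labeled $(\sigma,y)$, $y\in Y$, and zero on the rest of $X$. Expanding the
square shows that it is affine on $X$. Form the matrix of the values of these functions
at one point for each label. It has $\nu|Y|2^{|U|-r}$ positive entries with
$A\cap B_y=\emptyset$. A positive submatrix involves only one $\sigma$, so it contains
at most $2^{|U|}$ of them.
\qed
\end{proof}

\paragraph{Programs.}
We describe our instances as straight-line programs. A program has {\em registers}
$R_1,\dots,R_m$ with domains $[k_1],\dots,[k_m]$ and arbitrary initial contents. For a
parameter $d\leq m$, it has a {\em state}
$\st\in\{0,\dots,d,\swait,\send,\sdone\}$, initially $\swait$. There are two kinds of
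commands. An {\em update} changes the state and at most one specified register,
depending on their old values and possibly nondeterministically. An {\em output}
produces a bit determined by the state and at most two specified registers.

To obtain a CSP instance, we take a variable for each initial value and a fresh variable
for each value that a command writes, encoding states in $[d+4]$ and bits in $[2]$. Each
command becomes a constraint of arity at most $4$, and a unary constraint fixes the
initial state. The feasible assignments are the runs of the program. For each command,
form a bag from the $m+1$ current variables and the at most two fresh ones. This shows
that the treewidth is at most $m+2$.

The list of commands $\Report(g,j)$ outputs, for all $i,i'\in[j]$, $a\in[k_i]$ and
$b\in[k_{i'}]$, the truth value of ``$\st=g$, $R_i=a$ and $R_{i'}=b$''. Let $W_0$ be
the command ``if $\st=0$ then $\st\leftarrow\send$''. For $j\in[d]$, let $W_j$ be the
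concatenation of the following {\em $j$-blocks}, for $s=1,\dots,k_j$:
\begin{quote}
if $\st=j$ and $R_j=s$, then $R_j\leftarrow$ any value and $\st\leftarrow j-1$;\\
$\Report(j-1,j)$;\\
$W_{j-1}$.
\end{quote}
A {\em stage} is the sequence $\Report(d,m)$; $W_d$; $\Report(\send,m)$. It will always
be entered in one of the states $d$, $\swait$, $\sdone$, and we call it {\em active} in
the first case. A stage overwrites $d$ registers and reveals all pairs of old and new
values. It needs no extra registers for this, because the old values are remembered by
the position in the program.

\begin{lemma}\label{lem:stage}
An inactive stage changes nothing and outputs only zeros. An active stage entered with
register contents $x$ ends in the state $\send$ with contents $x'$, where
$x'_1,\dots,x'_d$ are arbitrary and $x'_j=x_j$ for $j>d$. For any two entries of
$(x,x')$ and any $a,b$, the indicator of ``the stage is active and these entries equal
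$a$ and $b$'' is a sum of outputs.
\end{lemma}

\begin{proof}
If $W_j$ is entered in a state outside $\{0,\dots,j\}$, it changes nothing and outputs
zeros. This gives the first claim. Let $W_j$, $j\geq1$, be entered in the state $j$ with
$R_j=x_j$. The blocks with $s<x_j$ do nothing. The block with $s=x_j$ overwrites $R_j$,
reports, and enters $W_{j-1}$ in the state $j-1$. By induction it ends in the state
$\send$, and then the remaining blocks do nothing. This gives the second claim.

Pairs of entries of $x$ are output by the first report of the stage, and pairs of
entries of $x'$ by the last one. There remain the pairs $(x_i,x'_j)$ with $i,j\leq d$.
Each $j$-block in $W_d$ has an address $(s_d,\dots,s_j)$, formed by the indices of the
blocks enclosing it and its own index. In an active stage, only the $j$-block with the
address $(x_d,\dots,x_j)$ executes $\Report(j-1,j)$ in the state $j-1$. At that moment
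$R_j=x'_j$, and $R_i=x_i$ for all $i<j$. So for $i<j$ we sum the outputs for
``$R_i=a$ and $R_j=b$'' over all $j$-blocks. For $i\geq j$ we sum the outputs for
``$R_j=b$'' over the $j$-blocks with $s_i=a$.
\qed
\end{proof}

Registers with a large index are accessed rarely, so they can have larger domains. Let
$\tau\geq16$, $m\leq\tau$ and $u=\lfloor\frac12\tau\log\tau\rfloor$. Given an integer
$k$ with $4\leq k\leq mu$, we choose
\begin{align}
k_j=\min\{k,ju\},\qquad d=\lfloor k/u\rfloor,\qquad N_j=k_1k_2\cdots k_j\quad(N_0=1)\ .
\label{eq:domains}
\end{align}

\begin{lemma}\label{lem:price}
With the choice~(\ref{eq:domains}), all commands have range at most $k$, a stage has
price at most $\tau^{\Oh(1)}N_d$, and $N_m\geq(k/e)^m$.
\end{lemma}

\begin{proof}
The domain of the state has size $d+4\leq k_1$: either $d=0$, or $k_1=u\geq2\tau$. This
gives the first claim. Note that $k\leq\kappa\leq\tau^3$.

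For $j\in[d]$ there are $N_d/N_{j-1}$ $j$-blocks. Apart from the blocks nested in it,
each has $\tau^{\Oh(1)}$ commands, of range at most $ju$. Since $k_i\geq\tau$ for
$i\leq d$, we have $4^{ju/\tau}\leq\tau^j\leq\tau N_{j-1}$. So these commands have total
price $\tau^{\Oh(1)}N_d$. There are $\tau^{\Oh(1)}$ commands outside all blocks, and for
them $4^{k/\tau}\leq\tau^{d+1}\leq\tau N_d$.

Finally, $k_j\geq jk/m$, so $N_m\geq k^m\,m!/m^m\geq(k/e)^m$.
\qed
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

The edgeless graph shows that $F(q,\tau,n)\geq n$. This suffices if $\tau<16$ or
$p<512$, as then $\beta=\Oh(1)$. Let $\tau\geq16$ and $p\geq512$.

A {\em segment} starts with the command ``if $\st=\swait$, then
$\st\leftarrow\swait$ or $\st\leftarrow d$''. It continues with one or three stages,
separated by the command ``if $\st=\send$ then $\st\leftarrow d$''. It closes with ``if
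$\st=\send$ then $\st\leftarrow\sdone$''. By Lemma~\ref{lem:price} there is an absolute
constant $\gamma$ such that a segment, together with the constraint on the initial state,
has price at most $\tau^\gamma N_d$. Our program is a sequence of
$$\nu=\Bigl\lfloor\frac{n}{2\tau^\gamma N_d}\Bigr\rfloor$$
segments, so its price is at most $n/2$. In both cases below $N_d\leq n^{1/10}$. Hence, if
$C$ is large enough, $\nu\geq1$ and
\begin{align}
\nu N_d\ \geq\ 2^{-\Oh(\tau)}n\ .\label{eq:segments}
\end{align}
In every run, at most one segment leaves the state $\swait$. All stages of this
{\em active segment} are active, and all other stages are inactive.

\paragraph{Few colors: $p\leq32\kappa$.}
We use one stage per segment, $m=\tau-2$ and $k=\lfloor p/128\rfloor$. Then
$4\leq k\leq\kappa/4\leq mu$ and $k<q$, and the treewidth is at most $\tau$. From
$u\geq\frac13\tau\log\tau$ and $p\leq\tau\log n$ we get
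$d\leq3\log n/(128\log\tau)$, and so $N_d\leq\tau^{3d}\leq n^{1/10}$.

Label a run in which the segment $\sigma$ is active by $\sigma$ and
$(x_1,\dots,x_m,x'_1,\dots,x'_d)$. Lemmas~\ref{lem:simulate}--\ref{lem:price}
and~(\ref{eq:segments}) give
$$F(q,\tau,n)\ \geq\ \nu N_dN_m/4^\tau\ \geq\ 2^{-\Oh(\tau)}(k/e)^{\tau-2}\,n
\ \geq\ 2^{-\Oh(\tau)}p^\tau n\ ,$$
where the last step uses $p^2\leq2^{\Oh(\tau)}$. As $\beta\leq p$, this is the required
bound.

\paragraph{Many colors: $p=\kappa^\alpha>32\kappa$.}
Let $b_1=\lceil\log\kappa\rceil$ and $b_2=\lfloor\log p\rfloor-3\geq b_1$. We use three
stages per segment and
$$h=\Bigl\lceil\frac{\tau b_1}{b_1+b_2}\Bigr\rceil,\qquad m=\tau-2-h,\qquad k=mu\ .$$
Then $d=m\geq\tau/4$, $\kappa/12\leq k\leq\kappa$ and $hb_2\geq mb_1$. Since
$\tau\log n>32\kappa$, we have $n>\tau^{32\tau}$, and so
$N_d\leq\tau^{3\tau}\leq n^{1/10}$.

We force the final contents of the registers to equal the initial ones. For this we add
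at most $h$ {\em memory variables} with the domain $[2^{b_2}]$. Subtracting one, view the
value of a register as a string of $b_1$ bits, and the value of a memory variable as a
string of $b_2$ bits. Assign to each of the $mb_1$ register bits its own memory bit. Two
binary constraints require that the initial and the final value of the register bit both
equal this memory bit.

Adding the memory variables to all bags shows that the treewidth is at most
$m+2+h=\tau$. The new constraints have range $2^{b_2}\leq p/8<q$. Their total price is at
most
$$2mb_1\cdot\tau p^9\,4^{p/(8\tau)}\ \leq\ \tau^{\Oh(1)}(\log n)^9\,n^{1/4}\ \leq\ n/2$$
if $C$ is large enough. So Lemma~\ref{lem:simulate} applies.

Inactive stages do not change the registers. Therefore the three stages of an active
segment take the contents from some $x$ to $x'$, from $x'$ to $x''$, and from $x''$ back to
$x$. Every triple $(x,x',x'')$ occurs with every segment, and we label the run by the active
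segment and this triple. Any two of $x,x',x''$ are the two ends of one stage, so
Lemma~\ref{lem:stage} gives the hypothesis of Lemma~\ref{lem:cover}. Using
Lemma~\ref{lem:price} and~(\ref{eq:segments}) again,
$$F(q,\tau,n)\ \geq\ \nu N_m^3/8^\tau\ \geq\ 2^{-\Oh(\tau)}N_m^2\,n
\ \geq\ 2^{-\Oh(\tau)}\kappa^{2m}n\ .$$
It remains to estimate $m$. As $\log\kappa\geq10$,
$$\frac{b_1}{b_1+b_2}\ \leq\ \frac{\log\kappa+1}{(\alpha+1)\log\kappa-3}
\ \leq\ \frac1{\alpha+1}+\frac2{\log\kappa}\ .$$
Hence $m\geq\alpha\tau/(\alpha+1)-2\tau/\log\kappa-3$, and
$\kappa^{2m}\geq2^{-4\tau}\kappa^{-6}\beta^\tau\geq2^{-\Oh(\tau)}\beta^\tau$. This completes
the proof of Theorem~\ref{thm:main}. \qed

\section{Applications}\label{sec:problems}

We now consider three related problems. The first gives Corollary~\ref{cor:sum}. The other
two show that the answer in Theorem~\ref{thm:main} changes if treewidth is replaced by
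pathwidth, or if lists are allowed.

\begingroup
\setlength{\parindent}{0em}
\setlength{\parskip}{3pt}

\hrulefill

\textsc{Weighted Sum Coloring}

\textsc{Instance:} Graph $G=(V,E)$ of treewidth at most $\tau$, weights $w\geq0$.

\textsc{Solution:} A proper coloring $z$ by positive integers that minimizes $w\cdot z$.

\textsc{Bounds:} Both bounds of Theorem~\ref{thm:main} hold for $\SUM(G)$, with
$p=\tau\log n$ and the same restrictions on $\tau$ and $n$.

\textbf{Proof.} Take $q\geq\max\{n,\tau\log n\}$. Every proper coloring dominates one with
colors in $[n]$, and it stays proper if one vertex receives a very large color. Hence
$\SUM(G)=\COL_q(G)+\RR^V_{\geq0}$, and $\xc(\SUM(G))\leq\xc(\COL_q(G))+n$. A strictly
positive vector, such as the one in Lemma~\ref{lem:simulate}, is minimized on the same face
of both polyhedra. Also $\xc(\SUM(G))\geq n$ for every $G$. So the proof of the lower bound
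applies as well. \qed

\textbf{Proof of Corollary~\ref{cor:sum}.} We have $\beta\leq\kappa^2$, and
$\beta\to\kappa^2$ as $n\to\infty$. This determines $f_0$. For $\varepsilon>0$, the inequality
$t\leq2^t$ with $t=(\varepsilon\log n)/\tau$ gives
$\beta^\tau\leq(\tau\log n)^\tau\leq(\tau^2/\varepsilon)^\tau n^\varepsilon$. For the matching
lower bound let $\tau$ be large and $n=2^\tau$, so that $\beta=\tau^2$. \qed

\textbf{Comment:} The same bounds hold for the size of $(\min,+)$ circuits, the usual model of
pure dynamic programming. For the upper bound take the circuit of Section~\ref{sec:upper}, or
the recurrence~(\ref{eq:step}) alone if $p\leq\kappa$. Conversely, a circuit with $s$ nodes that
computes the optimum for all $w\geq0$ has $s\geq n$. Lemma~\ref{lem:circuit} gives a polytope $P$
with $P+\RR^V_{\geq0}=\SUM(G)$, so $\xc(\SUM(G))\leq3s$.

\hrulefill

\textsc{Coloring of Graphs of Bounded Pathwidth}

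\textsc{Instance:} Graph $G$ of pathwidth at most $\tau$, set of colors $[q]$.

\textsc{Solution:} A proper coloring of $G$.

\textsc{Bounds:} $\xc(\COL_q(G))\leq2^{\Oh(\tau)}\tau^\tau n$ for every $q$.

\textbf{Proof.} Given an extreme point $z$, contract all edges whose ends have colors of equal
depth. The resulting minor has pathwidth at most $\tau$. By Lemma~\ref{lem:colors}, the depths form
a first-fit coloring of it. First-fit uses at most $8(\tau+1)$ colors on every graph of pathwidth
at most $\tau$~\cite{DJW:12}. So we can apply~\cite{KK:15} with domains of size $16(\tau+1)$. \qed

\hrulefill

\textsc{List Coloring}

\textsc{Instance:} Graph $G$ of treewidth at most $\tau$, a list $L(v)\subseteq[q]$ for each vertex.

\textsc{Solution:} A proper coloring $z$ with $z_v\in L(v)$ for all $v$.

\textsc{Bounds:} For $\tau,q\geq4$ and $n$ at least a large constant times $\tau^2q^6$, the convex
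hull of the solutions can have extension complexity at least $2^{-\Oh(\tau)}q^{\tau-8}n$.

\textbf{Proof.} Use the program with one stage per segment, $m=\tau-2$, $d=0$ and all $k_j=q$. A
segment has $\Oh(\tau^2q^2)$ commands. The first step in the proof of Lemma~\ref{lem:simulate} turns
them into $\Oh(\tau^2q^6)$ vertices, so we can afford $\nu=\Omega(n/(\tau^2q^6))$ segments.
Lemmas~\ref{lem:cover} and~\ref{lem:stage} give the bound $\nu(q/2)^{\tau-2}$. \qed

\hrulefill
\endgroup

\section{Open problems}

Theorem~\ref{thm:main} determines the base only up to a constant factor. Does
$f_0(\tau)^{1/\tau}/(\tau^4\log^2\tau)$ converge, and to what? Our lower bound applies to linear
programs and to pure dynamic programming. Can semidefinite formulations, or general algorithms, for
weighted sum coloring be linear in $n$ with a factor $\tau^{(4-\delta)\tau}$ for some $\delta>0$?

\end{document}
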